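# Smooth super nodes in stream processing networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A unit of a stream processing network consumes its inputs in fixed proportions, and aggregation schemes try to summarize a subnetwork by a super node of the same kind. We ask how far a small subnetwork can be from such a node. Fix the price of CPU, and consider two input links whose rate ratio lies in a compact interval of positive numbers. We show that every increasing, homogeneous, analytic production function with strictly negative curvature is matched within $\varepsilon$ by a subnetwork of size $(\log 1/\varepsilon)^{O(1)}$. A super node needs $\Omega(\varepsilon^{-1/2})$ fixed-proportion modes for the same accuracy. Behind a single link with a CPU budget, the same curves appear, scaled down, on top of a linear trend. There an exact super node for a subnetwork of size $s$ needs $2^{\Theta(s)}$ modes in the worst case.

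**Keywords** Stream processing · Aggregation · Parametric linear programming · Two variables per inequality

## 1 Introduction

Stream processing applications are assembled from filters, joins and other operators that share a pool of CPU. Liu et al. (2009) model each operator as a unit that consumes and produces streams in fixed proportions. To decentralize the allocation of CPU, they replace subnetworks by *super nodes*, which again have fixed proportions. One may enrich a super node by giving it several operating modes. It is then natural to ask which input-output laws a small subnetwork can have, and whether a short list of modes can describe them.

This paper shows that small subnetworks can follow any analytic law that meets the natural sign conditions strictly. Consider two input links with rates $t_1,t_2$ and a fixed CPU price. Let $t_1F(t_2/t_1)$ have positive partial derivatives, with $F$ analytic and $F''<0$, for ratios in a compact interval of positive numbers. We construct a subnetwork of size $(\log 1/\varepsilon)^{O(1)}$ whose net return is within $\varepsilon t_1$ of this function at those ratios. The Cobb–Douglas and CES functions are examples. Any super node with the same accuracy has $\Omega(\varepsilon^{-1/2})$ modes.

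Houthakker (1955) obtained the Cobb–Douglas law from a continuum of fixed-proportion cells. Linear programs with two variables per inequality, or their network duals, are known to have exponentially many breakpoints in special examples (Zadeh 1973; Gärtner et al. 2013; Disser and Skutella 2015). Ben-Tal and Nemirovski (2001) approximate the disc with $O(\log 1/\varepsilon)$ inequalities by repeated reflection, a method developed further by Kaibel and Pashkovich (2011). Those formulations use more than two variables per inequality. Neural networks approximate analytic functions with polylogarithmic size (Yarotsky 2017; E and Wang 2018), but they add and subtract intermediate values freely. Our programs can only compare two variables, and must reach the right values by optimizing. We know of no earlier polylogarithmic approximation of general analytic curves under this restriction.

Our first step adapts the reflection method, in a min-max form related to the recursion of Allamigeon et al. (2018). It produces one special curve, the geometric mean. The main step is a switch that adds or omits a small bump on each of exponentially many intervals, as directed by a Boolean formula. Geometrically weighted gates go back to the simulation of circuits by flows (Goldschlager et al. 1982). We also borrow from dual-rail precharge logic (Tiri and Verbauwhede 2004) the idea of making the cost of a computation independent of its data. The new difficulty is that the switch must leave no corner in the value function when its inputs change.

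Section 2 gives the model, and Sect. 3 reduces the problem to a class of convex programs. Section 4 treats the geometric mean. The switch is built in Sect. 5 and applied to general curves in Sect. 6. Section 7 treats a single link, and Sect. 8 concludes.

## 2 Model

A *subnetwork* $H$ is an acyclic graph of processing units. Unit $j$ receives CPU $x_j\ge0$ and delivers outputs of total value $c_jx_j$, where $c_j\ge0$. An internal link $(i,j)$ imposes $\alpha_i^jx_j\le\beta_j^ix_i$. An input link of rate $t_\ell$ enters one unit $j$ and imposes $\alpha_\ell^jx_j\le t_\ell$. All $\alpha$ and $\beta$ are positive, and every unit lies downstream of an input link. The *size* of $H$ is its number of units plus its number of internal and input links.

Subject to these constraints, define
$$V_H(t,R)=\max\Big\{\sum_jc_jx_j:\ \sum_jx_j\le R\Big\},\qquad \Pi_H(t)=\max\sum_j(c_j-p)x_j .$$
Here $p>0$ is a fixed CPU price. When the capacity constraint is relaxed with multiplier $p$, the rest of the network sees $H$ only through $\Pi_H$.

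A *super node with $m$ modes* consists of $m$ fixed-proportion units among which the inputs and the CPU may be divided freely. The hypograph of its value function is the cone generated by the modes and the disposal directions. Hence its function $\Pi(1,\cdot)$ for two links, or $V(1,\cdot)$ for one link, has at most $m$ breakpoints.

**Example 1** Theorem 9 of Liu et al. (2009) asserts that one mode suffices behind a single link. This is false as stated. Take a path of three units fed by an unlimited source, with $x_2\le2x_1$, $x_3\le x_2$, value $3x_2+x_3$ and $R=3$. The allocation $(1,2,0)$ has value 6. Their procedure merges units 2 and 3 in the proportion $x_2=x_3$, after which the best value is $24/5$.

At a fixed price one mode does suffice behind one link, since $\Pi_H$ is then linear. The first nontrivial cases are therefore two links at a fixed price, and one link with a variable budget.

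Let $I\subset(0,\infty)$ be a compact interval of positive length. Call $F$ *admissible* on $I$ if it is real analytic near $I$ and
$$F''<0,\qquad F'>0,\qquad F-xF'>0\qquad\text{on }I .$$
The last two conditions say that $t_1F(t_2/t_1)$ has positive partial derivatives. Every $\Pi_H$ is concave, homogeneous and nondecreasing, so the weak forms of all three signs are necessary. We say that $H$ *$\varepsilon$-realizes* $F$ if $|\Pi_H(1,x)-F(x)|\le\varepsilon$ on $I$. Throughout, $0<\varepsilon<1/2$, and constants may depend on $F$ and $I$ unless called absolute.

**Lemma 1** *A piecewise linear function within $\varepsilon$ of an admissible $F$ has $\Omega(\varepsilon^{-1/2})$ pieces. If $H$ has size $s$, then $\Pi_H(1,\cdot)$ (two links) and $V_H(1,\cdot)$ (one link) have at most $2^{s+1}$ pieces.*

*Proof* Let $F''\le-\kappa<0$ on $I$. On a piece of length $l$, comparing the midpoint with the endpoints gives $\kappa l^2/8\le2\varepsilon$. For the second claim, the dual program in standard form has at most $s+1$ variables. Its feasible region does not depend on $t$ or $R$, and each piece comes from a basic solution. □

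## 3 Reduction to pairwise programs

For $a,b\ge0$ and a finite signed measure $\mu$ of compact support, put
$$K_\mu(a,b)=\int\big(e^{-s/2}b-e^{s/2}a\big)^+\,d\mu(s).$$
We identify a density with its measure, and write $u=\log(b/a)$. The following facts are checked directly.

- We have $K_\mu=\sqrt{ab}\,\varphi(u)$, where $\varphi''-\varphi/4=\mu$. On an interval of values of $u$, this equation determines $\sqrt{ab}\,\varphi(u)$ up to a linear form in $(a,b)$.
- The function $K_\mu$ vanishes to the left of the support of $\mu$. To the right it is a linear form, determined by the two *moments* $\int e^{\pm s/2}d\mu$.
- Translating $\mu$ by $\tau$ replaces $(a,b)$ by $(e^{\tau/2}a,e^{-\tau/2}b)$.
- If $\mu\ge0$, then $K_\mu$ is convex, nonincreasing in $a$ and nondecreasing in $b$.

A *program* has nonnegative variables, two of which are the terminals $a,b$, and constraints of the form $z\le\gamma z'$ with $\gamma>0$. Its objective is a linear form plus terms $K_\mu(z,z')$. Each $\mu$ is either a positive point mass or a *block*, that is, a positive constant density on an interval. The *value* is the minimum over the nonterminal variables. The *size* counts variables, constraints and terms. A program without blocks is a linear program.

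A program *represents* a density $\rho$ on an interval $J$ if, for $u\in J$, its minimum is attained and equals $K_\rho(a,b)$ plus a fixed linear form. Representations can be translated, multiplied by positive numbers, and added by sharing terminals.

Given an admissible $F$, fix a compact interval $J$ that contains $\log I$ in its interior and such that $F$ is admissible on $e^J$.

**Lemma 2** *Suppose a program of size $s$ has no blocks, and its value $v$ satisfies $|v(1,x)+F(x)|\le\varepsilon$ on $e^J$. If $\varepsilon$ is below a positive constant, then a subnetwork of size $O(s)$ $\varepsilon$-realizes $F$. Its paths contain at most three units, and each unit has at most two inputs.*

*Proof* Basic optimal solutions are bounded uniformly for $a=1$, $b\in e^J$. We may therefore add constraints $z\le\Gamma a$ for all nonterminal variables without changing $v$ there. Replace each original constraint by a penalty $M(z-\gamma z')^+$. By the error bound of Hoffman (1952), one sufficiently large $M$ leaves these values unchanged.

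Create units with levels $a\le t_1$ and $b\le t_2$. For each other variable $z$, create a unit fed by the first one, with $z\le\Gamma a$. Write each nonlinear term as
$$(\beta z'-\alpha z)^+=\beta z'-\min(\beta z',\alpha z),$$
and create a join whose level is at most $\beta z'$ and at most $\alpha z$. Minimizing the objective now amounts to maximizing a linear form $\sum q_jz_j$ in the levels. Choose $r_j>\max(0,-q_j/p)$, and put $x_j=r_jz_j$ and $c_j=p+q_j/r_j>0$. The form becomes $\sum(c_j-p)x_j$.

Let $P(a,b)$ be its maximum for given $a,b$. Then $P$ is concave and homogeneous, and $|P(1,x)-F(x)|\le\varepsilon$ on $e^J$. Difference quotients with step $\sqrt\varepsilon$ show that any supergradient $g$ of $P(1,\cdot)$ at $x\in I$ is $F'(x)+O(\sqrt\varepsilon)$. The supergradient $(P(1,x)-xg,\ g)$ of $P$ is therefore nonnegative. Discarding input cannot help, so $\Pi_H(1,x)=P(1,x)$. □

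## 4 The geometric mean case

Let $d_L(u)$ be the distance from $u$ to the nearest odd multiple of $L$. For $\mu\ge0$ supported in $[0,L]$, set $\mu_0=\mu$. Obtain $\mu_{i+1}$ by adding to $\mu_i$ its mirror image about 0 and translating the sum by $2^iL$. If $\mu$ has density $g$ and $k\ge1$, then $\mu_k$ has density $g(d_L(u))$ on $[0,2^kL]$.

**Lemma 3** *For $k\ge1$ there is a system of $O(k)$ variables and constraints, called a chain, with a last pair of variables $(a',b')$ and a linear form $\lambda$, such that*
$$K_{\mu_k}(a,b)=\min\{\lambda+K_\mu(a',b')\}\qquad\text{for all }a,b\ge0 .$$
*The constraints and an optimal solution depend only on $L$ and $k$, and $\lambda$ depends on $\mu$ only through its moments. For $u\in[0,2^kL]$, this solution has $a'b'=ab$ and $\log(b'/a')=d_L(u)$.*

*Proof* Let $\nu\ge0$ be supported in $[0,\infty)$, with mirror image $\check\nu$. Then $K_\nu(a,b)=0$ for $b\le a$. By monotonicity,
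$$\min\{K_\nu(a',b'):\ a'\le\min(a,b),\ b'\ge\max(a,b)\}=K_\nu(a,b)+K_\nu(b,a),\tag{1}$$
and the minimum is attained when both bounds are tight. Moreover,
$$K_{\check\nu}(a,b)=K_\nu(b,a)+\int(e^{s/2}b-e^{-s/2}a)\,d\nu(s).\tag{2}$$
After a translation, these identities express $K_{\mu_{i+1}}$ through $K_{\mu_i}$, using two new variables and four constraints. The tight solution preserves the product of the pair and maps $u$ to $|u-2^iL|$. The moments of $\mu_i$ determine those of $\mu_{i+1}$. Apply this for $i=k-1,\dots,0$. □

We call this optimal solution the *tight solution* of the chain.

**Lemma 4** *Let $\mu$ be a block of density $\theta$ in $[-S,S]$. For $k\ge1$ there is a program of size $O(k)$ without blocks whose value $v$ satisfies, for all $a,b\ge0$,*
$$K_\mu\le v\le K_\mu+2\delta(a+b),\qquad \delta=\theta S^2e^{S/2}2^{-k}.$$

*Proof* Cut the block into $2^k$ equal intervals and move the mass of each to its midpoint. The total mass is at most $2S\theta$ and moves by at most $S2^{-k}$. The integrand of $K_\mu$ is Lipschitz in $s$ with constant $e^{S/2}(a+b)/2$. Thus $K_\mu$ changes by at most $\delta(a+b)$. The new measure is a translate of the one that Lemma 3 generates from a single point mass. Add $\delta(a+b)$ to the objective. □

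**Theorem 1** *The function $F(x)=\sqrt x$ is $\varepsilon$-realized on $I$ by a subnetwork of size $O(\log1/\varepsilon)$. This order is optimal.*

*Proof* The function $-\sqrt{ab}$ has $\varphi=-1$. For $u\in J$ it therefore equals $K_\mu$ plus a linear form, where $\mu$ is the block of density $1/4$ on $J$. Apply Lemmas 4 and 2. Optimality follows from Lemma 1. □

## 5 Switching rules

Reflection only produces repeating patterns. To vary the pattern, we need two more components. The first is a smoothed absolute value,
$$Q_h(z,w)=\frac1{4\sinh(h/2)}\int_{-h}^h\big|e^{-s/2}w-e^{s/2}z\big|\,ds .$$
It is a block term of density $1/(2\sinh(h/2))$ plus a linear form. It is 1-Lipschitz in $w$. It satisfies $Q_h(z,w)\ge|z-w|$, with equality when $|\log(w/z)|\ge h$.

**Lemma 5** *For $y,y'>0$,*
$$\min_w\,[Q_h(y,w)+Q_h(y',w)]=Q_{2h}(y,y').$$
*If $|\log(y/y')|\ge2h$, then $w=\sqrt{yy'}$ is optimal. Otherwise some optimal $w$ is within a factor $e^h$ of both $y$ and $y'$.*

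*Proof* The first case follows from the triangle inequality. For $|\log(w/z)|\le h$, integration gives
$$Q_h(z,w)=\frac{\cosh(h/2)(z+w)-2\sqrt{zw}}{\sinh(h/2)} .$$
In the second case take $\sqrt w=(\sqrt y+\sqrt{y'})/(2\cosh(h/2))$. This $w$ is strictly within a factor $e^h$ of $y$ and $y'$, and is a stationary point of a convex function. Substitution gives $(\cosh(h)(y+y')-2\sqrt{yy'})/\sinh h$, which is $Q_{2h}(y,y')$. □

The second component evaluates a formula at no cost. Our formulas use NOT gates and binary AND gates, and depth counts AND gates.

Let variables $z_0\le z_1$ serve as the levels for false and true. Each input and each gate has a pair of variables $(w,\bar w)$. Fix an input vector $\sigma$. If the input or gate has truth value $\beta$ under $\sigma$, the *correct* values of its pair are $(z_\beta,z_{1-\beta})$. Its *error* is $|w-z_\beta|+|\bar w-z_{1-\beta}|$. Write $\eta_j$ for the error of input $j$.

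**Lemma 6** *Let $B$ have a formula of depth $D$ on $n$ inputs, and put $M=8^D$. There is an objective $\Lambda$ of size $O(2^D+n)$, with an output variable $o$, such that for every $\sigma$ and all $z_0\le z_1$,*
$$\Lambda\ge|o-z_{B(\sigma)}|-M\sum_{j=1}^n\eta_j .$$
*Moreover, $\Lambda=0$ when all pairs are correct.*

*Proof* A NOT gate exchanges the two variables of a pair. For an AND gate $g$ with inputs $x,y$, let
$$E_g=2\big[(g-x)^++(g-y)^++(\bar x-\bar g)^++(\bar y-\bar g)^++(x-\bar y)^+\big]+\bar g-g-(z_1-z_0).$$
Suppose first that its inputs are correct, and let $g^*=\min(x,y)$ and $\bar g^*=\max(\bar x,\bar y)$. The terms containing $g$ sum to at least $|g-g^*|-g^*$. Those containing $\bar g$ sum to at least $|\bar g-\bar g^*|+\bar g^*$. Both bounds are tight at the correct values. In each of the four input cases,
$$2(x-\bar y)^++\bar g^*-g^*-(z_1-z_0)=0 .$$
So $E_g$ is at least the error of $g$, and it vanishes when $g$ is correct.

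The function $E_g$ is 4-Lipschitz in each of $x,\bar x,y,\bar y$. In general it is therefore at least the error of $g$ minus four times the errors of its two inputs. Let $\Lambda=\sum_g4^{i(g)}E_g$, where $i(g)$ counts the AND gates between $g$ and the output. The inequalities telescope. There are at most $2^D$ leaves, each with weight at most $4^D$. □

For $0<h\le1/8$, a *bump* is an even step function $\omega$ supported in $[-6h,6h]$, with at most 20 steps and $|\omega|\le3$, whose restriction to $[0,\infty)$ has both moments zero.

**Theorem 2** *Let $\omega$ be a bump, $n\ge1$ and $T=32h\cdot2^n$. Let $B:\{0,\dots,2^n-1\}\to\{0,1\}$ be computed from binary digits by a formula of depth $D_0$. There is $M=2^{O(D_0+\log(n+1))}$ and a program of size $O(n^2+M)$ that represents on $[0,T]$ the density*
$$32M(n+1)+\sum_kB(k)\,\omega(u-32hk-16h).\tag{3}$$
*Its blocks have density $O(M)$ and lie in $[-T,T]$. For $u\in[0,T]$ it has an optimal solution with all variables at most $e^{O(T)}\sqrt{ab}$. The implied constants are absolute.*

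*Proof* See Appendix A. □

## 6 General curves

**Theorem 3** *There is an absolute constant $c$ such that every admissible $F$ is $\varepsilon$-realized by a subnetwork of size $O((\log1/\varepsilon)^c)$. Its paths contain at most three units, and each unit has at most two inputs. Every super node that $\varepsilon$-realizes $F$ has $\Omega(\varepsilon^{-1/2})$ modes.*

*Proof* The last assertion is Lemma 1. For the construction we may assume that $\varepsilon$ is small. Let $N=\lceil\log_2(1/\varepsilon)\rceil+C$ for a large constant $C$. Write $-aF(b/a)=\sqrt{ab}\,\varphi(u)$. Then $\varphi$ is analytic near $J$, and
$$\rho:=\varphi''-\varphi/4=-e^{3u/2}F''(e^u)>0\quad\text{on }J .$$
We represent a density close to $\rho$ by expanding it in bumps.

*Step 1: the expansion.* For a small $h=2^{-\ell}$, let $\chi_i$ be the indicator of the *slot* $[ih,(i+1)h)$. Put
$$\Delta_hf(u)=f(u-h)-2\cosh(h/2)f(u)+f(u+h),\qquad\psi_i=\Delta_h\chi_i .$$
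Both moments of $\psi_i$ vanish, since $\Delta_he^{\pm u/2}=0$.

Let $\gamma=\varphi''/8+\varphi/48$ and $\varphi^h=\varphi-h^2\gamma$. Let $f_h$ be the step function that agrees with $\varphi^h$ at the midpoint of each slot near $J$, and set $\rho_h=h^{-2}\Delta_hf_h$. By Taylor's formula, $\rho_h=\rho+O(h)$ on $J$.

The operator $\Delta_{2h}$ is the composition of $\Delta_h$ with
$$f\mapsto f(\cdot-h)+2\cosh(h/2)f+f(\cdot+h).$$
Consequently, on $J$,
$$\rho_h-\rho_{2h}=\sum_ie_h(i)\psi_i ,\tag{4}$$
where the sum runs over the slots within distance $h$ of $J$. With $u=(i+\frac12)h$ and $s=(-1)^i$, the coefficients are
$$h^2e_h(i)=\varphi^h(u)-\tfrac14\Big[(1+2\cosh(h/2))\,\varphi^{2h}(u+sh/2)+\varphi^{2h}(u-3sh/2)\Big].\tag{5}$$
If $\varphi^{2h}$ is replaced by $\varphi$, one quarter of the bracket is $\varphi+3h^2\gamma+O(h^3)$. With $\varphi^{2h}$ it is therefore $\varphi-h^2\gamma+O(h^3)$. Hence $|e_h(i)|\le C_1h/2$ for a constant $C_1$, which we take to be a power of two.

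*Step 2: computing the coefficients.* We use two classical results.

- A function analytic near a compact interval is within $2^{-m}$ of a polynomial of degree $O(m)$ (Bernstein's theorem; see Trefethen 2013, Chap. 8). The coefficients of this polynomial are at most $2^{O(m)}$, so they may be rounded to dyadic numbers of $O(m)$ bits.
- The product of $m$ integers of $m$ bits is computed by Boolean circuits of fan-in two and depth $O(\log m)$ (Beame et al. 1986). The same holds for sums and comparisons.

Apply the first result to $\varphi$ and $\gamma$ with $m=4N$, and round $\cosh(h/2)$ to $4N$ bits. For $h\ge2^{-N}$, formula (5) then gives $e_h(i)/(C_1h)$ within $O(2^{-N})$. By the second result, this approximation is computed from the digits of $i$ in depth $O(\log N)$. Taking its sign and its first $N$ digits, we get
$$e_h(i)=C_1h\sum_{r=1}^N2^{-r}\big(B_{h,r}^+(i)-B_{h,r}^-(i)\big)+O(h2^{-N}).\tag{6}$$
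The Boolean functions $B^\pm_{h,r}$ have formulas of depth $c_1\log N+O(1)$, with $c_1$ absolute. By a comparison, we make them vanish on the slots not occurring in (4).

*Step 3: switching.* We have
$$\psi_i=\tfrac12(\psi_i+\psi_{i+4})+\tfrac12(\psi_{i-4}+\psi_i)-\tfrac12(\psi_{i-4}+\psi_{i+4}).\tag{7}$$
Each parenthesis, with either sign, is a translate of a bump. Insert (6) and (7) into (4), and separate the indices $i$ by their residue modulo 32. Apart from the error term, we obtain $O(N)$ sums of the form occurring in (3). Their positive multipliers add up to $O(h)$.

Apply a translate of Theorem 2 to each sum, with an interval of length $O(1)$ covering $J$ and with $n\le N+O(1)$. Adding the programs represents on $J$ a density
$$\kappa_h+\rho_h-\rho_{2h}+O(h2^{-N}),$$
where $\kappa_h$ is a constant with $0\le\kappa_h=O(hN^{c_2})$. The size is $O(N^{c_2})$, and $c_2$ is absolute.

Choose a power of two $h_0=\Theta(N^{-c_2})$ so small that
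$$\kappa:=\sum_{2^{-N}\le h<h_0}\kappa_h\ \le\ \min_J\rho_{h_0},$$
where $h$ runs over powers of two. This is possible because $\rho$ is positive on $J$. The nonnegative step function $\rho_{h_0}-\kappa$ is represented directly by $O(1/h_0)$ blocks. Add these blocks and the programs for all $2^{-N}\le h<h_0$. The sum telescopes to the density
$$\rho_{2^{-N}}+O(2^{-N})=\rho+O(2^{-N})\quad\text{on }J .$$
After adding a linear form, the value of this program is $-aF(b/a)+O(2^{-N}a)$ for $u\in J$.

*Step 4: removing the blocks.* There are $N^{O(1)}$ blocks, with densities $N^{O(1)}$ and supports in a fixed interval. For $u\in J$, there is an optimal solution whose variables are $O(a)$. Replace every block by the program of Lemma 4, with $k=2N$. The value does not decrease. Evaluation at that optimal solution shows that it increases by at most $N^{O(1)}2^{-2N}a=O(2^{-N}a)$. For large $C$ the total error is at most $\varepsilon a$, and Lemma 2 completes the proof. □

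## 7 The single link case

We now let the CPU budget take the place of the second link.

**Theorem 4** *Let $F$ be admissible on $I$ and let $p>0$. For every $\varepsilon$ and all sufficiently small $\theta>0$, there is a subnetwork $H'$ with one input link and size $O((\log1/\varepsilon)^c)$ such that*
$$\big|V_{H'}(1,R)-pR-\theta F(R)\big|\le2\theta\varepsilon\qquad(R\in I).$$
*The worst-case number of modes of an exact super node for a one-link subnetwork of size at most $s$ is $2^{\Theta(s)}$.*

*Proof* Let $H$ $\varepsilon$-realize $F$ at price $p$. Add an entry unit with level $y_0\le1$ and CPU use $\theta y_0$. Let it feed a second new unit, with level $y\le(\max I)y_0$ and CPU use $y$. Both units earn $p$ per unit of CPU. They supply the two links of $H$ at rates $\theta y_0$ and $\theta y$.

The total value is $p$ times the CPU used, plus the net return of $H$. Since $y\le R$,
$$V_{H'}(1,R)\le pR+\theta\,\Pi_H(1,R).$$
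Conversely, $H$ and the entry unit together use at most $C'\theta$ units of CPU, where $C'$ does not depend on $\theta$. Put $y_0=1$, and run $H$ optimally for the rates $\theta(1,R-C'\theta)$. Give all remaining CPU to the second unit. This is feasible and yields
$$V_{H'}(1,R)\ge pR+\theta\,\Pi_H(1,R-C'\theta).$$
The first claim follows from the continuity of $\Pi_H$.

For $F=\sqrt x$, Theorem 1 gives size $O(\log1/\varepsilon)$. Lemma 1, applied to $(V_{H'}(1,R)-pR)/\theta$, shows that $\Omega(\varepsilon^{-1/2})$ modes are needed. This proves the lower bound $2^{\Omega(s)}$. For the upper bound, one mode for each breakpoint of $V(1,\cdot)$ suffices, and Lemma 1 bounds their number. □

## 8 Concluding remarks

At a fixed CPU price, a subnetwork with two inputs and three layers can follow any admissible law with accuracy $2^{-s^{\Omega(1)}}$ at size $s$. A list of $m$ modes achieves at best order $m^{-2}$. Aggregation into modes can therefore make a description far longer than the subnetwork it replaces.

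Our construction needs finely tuned coefficients, and we have not optimized the exponent $c$. Lemma 1 shows only that $c\ge1$. Theorem 4 needs a small factor $\theta$, because the CPU price changes along the throughput curve. We do not know whether an unscaled admissible throughput curve can be matched behind one link with polylogarithmic size.

## Appendix A: Proof for Theorem 2

**Chains.** Divide $[0,T]$ into *cells* $[32hk,32h(k+1)]$. Put
$$L_0=16h,\quad\tau_0=8h,\qquad L_j=32h\cdot2^j,\quad\tau_j=L_j/2\quad(1\le j\le n).$$
For each $j=0,\dots,n$, attach to the terminals a chain with parameter $L_j$ covering $[0,2T]$. Call its last pair $(a_j,b_j)$, and write
$$y_j^+=e^{\tau_j/2}a_j,\qquad y_j^-=e^{-\tau_j/2}b_j,\qquad t_j=\log(y_j^+/y_j^-).$$
We specify the linear forms of the chains later.

Fix $u$ in cell $k$, and let $d\in[0,16h]$ be its distance from the center of that cell. In the tight solutions,
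$$y_j^\pm=\sqrt{ab}\,e^{\pm t_j/2},\qquad t_0=8h-d,\qquad t_j=L_j/2-d_{L_j}(u)\quad(j\ge1).$$
For $j\ge1$, $|t_j|$ is the distance from $u$ to the nearest odd multiple of $32h\cdot2^{j-1}$. These multiples are cell endpoints, and no endpoint belongs to two indices $j$. Therefore:

(a) $|t_j|\ge16h-d$ for every $j\ge1$.

(b) At most one index $j\in\{0,\dots,n\}$ has $|t_j|<4h$. If that index is positive, then $t_0<-4h$.

Let $\sigma_j=1$ if $t_j>0$ in the interior of cell $k$, and $\sigma_j=0$ otherwise. Then $\sigma_j=k_{j-1}\oplus k_j$, where the $k_i$ are the binary digits of $k$ and $k_n=0$. The digits are thus parities of the $\sigma_j$. So $B(k)$ has a formula in $\sigma$ of depth $D=D_0+O(\log(n+1))$. Take $\Lambda$ and $M=8^D$ from Lemma 6, with input pairs $(w_j,\bar w_j)$.

**The switch.** Impose the constraints
$$z_0\le w_j\le z_1,\qquad z_0\le\bar w_j\le z_1,\qquad z_1\ge e^{3h}a_0,\qquad z_0\le e^{-3h}b_0 .\tag{8}$$
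Write $A=z_1-z_0$ and $(w_0,\bar w_0)=(z_1,z_0)$. For $0\le j\le n$ put
$$G_j=Q_h(y_j^+,w_j)+Q_h(y_j^-,\bar w_j)+A,\qquad S_j=Q_{2h}(y_j^+,y_j^-).$$
Let $\nu_0=3$ and $\nu_1=3+\omega$ be densities on $[0,6h]$. They are nonnegative and have the same moments. For $\beta=0,1$ define
$$U_\beta(z,z')=\int_0^{6h}\big(e^{(s-6h)/2}z-e^{(6h-s)/2}z'\big)^+\nu_\beta(s)\,ds .$$
This is a sum of $O(1)$ block terms. It is nondecreasing in $z$, nonincreasing in $z'$, and zero for $z\le z'$. The objective of the switch is
$$\Psi=U_1(o,z_0)+U_0(z_1,o)+64h\Big(\Lambda+M\sum_{j=0}^nG_j\Big).$$
The first two terms together are Lipschitz in $o$, with constant $36h+18he^{3h}\le64h$.

We compare $\Psi$ with the following functions of the chain variables alone:
$$\Psi_\beta=U_\beta(e^{3h}a_0,e^{-3h}b_0)+64hM\sum_{j=0}^nS_j .$$

**Lower bound.** We claim that $\Psi\ge\Psi_{B(k)}$ whenever (8) holds and the chain variables are sufficiently near their tight values.

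By Lemma 5, the Lipschitz property of $Q_h$ and $|w_j-\bar w_j|\le A$, we always have $G_j\ge S_j$. If $t_j\ge2h$, then $S_j=y_j^+-y_j^-$, and $Q_h(z,w)\ge|z-w|$ gives
$$G_j-S_j\ge(z_1-w_j)+(\bar w_j-z_0).$$
Similarly, if $t_j\le-2h$, then
$$G_j-S_j\ge(w_j-z_0)+(z_1-\bar w_j).$$
Hence $G_j-S_j\ge\eta_j$ near the tight solution for every $j\ge1$ whose tight value has $|t_j|\ge4h$.

By (b), at most one input $j\ge1$ is exceptional. If there is one, then $t_0<-2h$ nearby, and the second inequality gives $G_0-S_0\ge2A\ge\eta_j$. In all cases,
$$\sum_{j=0}^n(G_j-S_j)\ge\sum_{j=1}^n\eta_j .$$
Lemma 6 and the Lipschitz bound in $o$ now give
$$\Psi\ge U_1(o,z_0)+U_0(z_1,o)+64h\,|o-z_{B(k)}|+64hM\sum_jS_j\ \ge\ U_{B(k)}(z_1,z_0)+64hM\sum_jS_j .$$
The claim follows from (8) and the monotonicity of $U_{B(k)}$.

**Equality at the tight solution.** Suppose first that $d\le6h$. Take
$$z_1=\sqrt{ab}\,e^{(6h-d)/2},\qquad z_0=\sqrt{ab}\,e^{-(6h-d)/2},$$
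so that the last two constraints of (8) are equalities. Give all inputs and gates their correct values. By (a) and $t_0=8h-d$, the larger of $y_j^\pm$ is at least $e^hz_1$, and the smaller is at most $e^{-h}z_0$. Every $Q_h$ is then an absolute difference, and $G_j=S_j$. Also $\Lambda=0$, so $\Psi=\Psi_{B(k)}$.

Suppose next that $d>6h$. Give all variables of the switch a common value $w$. If some index has $|t_j|<2h$, take the minimizer from Lemma 5 for that pair. Otherwise take $w=\sqrt{ab}$.

In either case $w$ is within a factor $e^h$ of $\sqrt{ab}$. By (b) and Lemma 5, $G_j=S_j$ for every $j$. It remains to check (8), which reads $e^{-h}y_0^+\le w\le e^hy_0^-$. This holds by Lemma 5 if $|t_0|<2h$, because $d>6h$ if $w=\sqrt{ab}$, and because $d>14h$ in the remaining case. Finally, $\Lambda$ and all the $U$ terms vanish. Again $\Psi=\Psi_{B(k)}$.

**Optimality.** Let $\omega^+$ be the restriction of $\omega$ to $[0,\infty)$. From the definitions,
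$$\Psi_\beta=\sum_{j=0}^nK_{g_j}(a_j,b_j)+\beta K_{\omega^+}(a_0,b_0)+\lambda^*,\tag{9}$$
where $\lambda^*$ is a linear form independent of $\beta$. Here $g_j$ has density $32Mh/\sinh h$ on $[\tau_j-2h,\tau_j+2h]$, and $g_0$ has in addition density 3 on $[0,6h]$. Thus $0\le g_j\le32M$, and $g_j$ is supported in $[0,L_j]$.

Give chain $j$ the linear form $\lambda_j$ of Lemma 3 for $g_j$. The form $\lambda_0$ also serves for the nonnegative density $g_0+\omega^+$, which has the same moments. Our program minimizes
$$\sum_j\lambda_j+\Psi-\lambda^* .$$
If $\Psi$ is replaced by either $\Psi_0$ or $\Psi_1$, the tight solutions are optimal, by (9) and Lemma 3. By the lower bound and the equality case, the solution exhibited above is therefore a local minimum of our program. The program is convex, so it is a global minimum.

By Lemma 3, its value is $K_{\bar\rho}(a,b)+B(k)K_{\omega^+}(a_0,b_0)$, where $\bar\rho(u)=\sum_jg_j(d_{L_j}(u))$ on $[0,2T]$. Let $\omega_k$ be the translate of $\omega$ to the center of cell $k$. Since $\omega^+$ has zero moments, (2) shows that
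$$K_{\omega^+}(a_0,b_0)=K_{\omega_k}(a,b)\quad\text{on cell }k .$$
For the same reason $K_{\omega_k}$ vanishes outside cell $k$. The program thus represents $\bar\rho+\sum_kB(k)\omega_k$ on $[0,T]$.

Finally, apply Lemma 3 to each nonnegative step density $32M-g_j$ on $[0,L_j]$, and add these $n+1$ programs. This replaces $\bar\rho$ by the constant $32M(n+1)$ and gives (3). There are $2(n+1)$ chains of size $O(n)$, and the switch has size $O(n+2^D)$. The bounds on the blocks and on the optimal variables can be read from the construction. □
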